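# Analysis of Semi-Supervised Learning on Hypergraphs with Large Hyperedges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weihs, Bertozzi and Thorpe showed that $p$-Dirichlet learning on random geometric hypergraphs with hyperedges of bounded size has the same threshold as learning on graphs: labels propagate if $n\varepsilon_n^p\to0$, and minimizers collapse if $n\varepsilon_n^p\to\infty$. We extend their theorem to hyperedges that grow with the sample, and find that the threshold changes. For every $p>1$ and every dimension $d$, hyperedges of logarithmic size prevent collapse whenever the classes are separated by a valley of the density, however shallow. We determine the critical size, including its constant. For larger length-scales, we show that labels fill the basins of attraction of the density. We also complete the theorem for bounded sizes by identifying the limit in every regime. This reveals a second transition when $p=d\ge3$, at $n\varepsilon_n^d\asymp(\log n)^{d-1}$.

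## 1. Introduction

This paper determines how the size of hyperedges affects the well-posedness of variational semi-supervised learning. We use the model of Weihs, Bertozzi and Thorpe [17]. There, $n$ random points in $\mathbb R^d$ are joined by hyperedges of at most $q+1$ points at mutual distances $O(\varepsilon_n)$. A $p$-Dirichlet energy is then minimized subject to finitely many labels.

The consistency theorem for hypergraph learning in [17] treats fixed $q$. If $n\varepsilon_n^p\to0$, which forces $p>d$, minimizers converge to a weighted $p$-harmonic interpolant. If $n\varepsilon_n^p\to\infty$, a subsequence converges to an unspecified constant. These are the thresholds known for graphs [15]. It is therefore natural to ask whether multiway interactions in this model can ever prevent collapse.

Our first contribution shows that they can when $q=q_n\to\infty$. For example, use hyperedges of size $q_n+1$ and two different labels at points where the density satisfies $\rho(x_1)>\rho(x_2)$. Let $\rho_*<\rho(x_2)$ be the density at the highest pass between them. If $\varepsilon_n=n^{-\beta}$ with $0<\beta<\min\{1/p,1/d\}$, every fixed $q$ leads to collapse. We prove that the transition from collapse to propagation takes place at
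$$q_n\sim\frac{\log(n\varepsilon_n^p)}{\log(\rho(x_2)/\rho_*)}.\tag{1.1}$$
The general result allows any finite set of labels and mixtures of hyperedge sizes. For the indicator kernel, it holds whenever $n\varepsilon_n^d\gg\log n$, with no upper bound on $q_n$.

Our second contribution strengthens the theorem of [17] for fixed $q$. We treat the critical scaling, identify the constant in the ill-posed case, and show that this constant has its own transition when $p=d\ge3$.

Section 2 discusses earlier work and the tools we use. Section 3 states the results, Section 4 proves them, and Section 5 lists the remaining questions.

## 2. Background

### 2.1. Related works

**Graph learning with few labels.** Collapse was observed in [13], and the threshold for $p$-Laplacian learning was established in [15]. For $p=2$, a random walk argument in [2] relates the constant to a degree-weighted mean of the labels. The competition between local and global contributions to $p$-resistances is studied in [1], and the lattice capacity for $p=d$ is computed in [8]. Known remedies for $p\le d$ include replacing labels by sources [2] and increasing the weights near labeled points [4]. Here the constraints are kept, and the weights do not depend on the labels.

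**Hypergraph regularization.** The closest work is [17]. Neighborhood hypergraphs have one large hyperedge per vertex, but their continuum limit with finitely many labels is also obtained for $p>d$ [14].

**Watersheds and density clustering.** On a fixed graph, raising the weights to a diverging power produces the power watershed [9]. Pass heights also govern metastable diffusions [10], and merging density basins according to prominence is the idea behind [7]. Our limit is described in these terms. What is new is its derivation from the hypergraph energy, together with the threshold that couples $q_n$, $n$ and $\varepsilon_n$.

**Technical background.** Transport from a perturbed density is borrowed from [3, 5]. Smoothing arguments for discrete energies appear in [11, 15], and Sobolev inequalities on geometric graphs, up to the boundary, in [12]. We also adapt Moser's iteration and the Barles–Perthame method of half-relaxed limits.

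### 2.2. The $\mathrm{TL}^p$ space and Sobolev embeddings

We write $(\mu_n,u_n)\to(\mu,u)$ in $\mathrm{TL}^p$ if there are couplings of $\mu_n$ and $\mu$ under which the integral of $|x-x'|^p+|u_n(x)-u(x')|^p$ tends to zero [11].

Let $G$ be a bounded connected Lipschitz domain. Then $|G\cap B(x,r)|\ge cr^d$ for $x\in G$ and $r\le1$. Any $x,x'\in G$ are joined in $G$ by a path of length at most $C|x-x'|$. For $g\in W^{1,p}(G)$ of mean zero,
$$\|g\|_{dp/(d-p)}\le C\|\nabla g\|_p\ \ (p<d),\qquad \|g\|_\infty\le C\|\nabla g\|_p\ \ (p>d).$$
If $p=d$, then $\|g\|_s\le Cs^{1-1/d}\|\nabla g\|_d$ for $d\le s<\infty$. If $p>d$, the embedding in $C(\overline G)$ is compact. See [6, 16].

## 3. Main results

### 3.1. Hypergraph setting

Let $\Omega_n=\{x_1,\dots,x_n\}$ have empirical measure $\mu_n$, and fix $p>1$. We often drop the index from $\varepsilon_n$ and $q_n$. Define
$$P(z_0,\dots,z_k)=\prod_{0\le r<l\le k}\eta(|z_l-z_r|),\qquad \eta_k(z)=\int P(0,z,z_2,\dots,z_k)\,dz_2\cdots dz_k .$$
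The function $\eta_k$ is radial. Put $\tau_k=\int\eta_k$ and $\sigma_k=\int\eta_k(z)|z\cdot e|^p\,dz$, where $|e|=1$.

For coefficients $\lambda_{n,k}\ge0$, not all zero, the energy of [17] is
$$E_n(v)=\sum_{k=1}^{q_n}\frac{\lambda_{n,k}}{n^{k+1}\varepsilon^{p+kd}}\sum_{i_0,\dots,i_k=1}^nP\Big(\frac{x_{i_0}}\varepsilon,\dots,\frac{x_{i_k}}\varepsilon\Big)|v(x_{i_1})-v(x_{i_0})|^p .$$
We denote by $u_n$ its minimizer subject to $v(x_i)=y_i$ for $i\le N$. We also set
$$A_n(t)=\sum_{k\le q_n}\lambda_{n,k}\tau_kt^k,\qquad Z_n=1+n\varepsilon^p+\mathbf 1_{\{p=d\}}\big(\log\tfrac1\varepsilon\big)^{d-1}.$$

### 3.2. Assumptions

The following are always in force. They are implied by the hypotheses of the consistency theorem in [17].

- **S.1** $\Omega\subset\mathbb R^d$ is a bounded connected Lipschitz domain.
- **M.1** The probability measure $\mu$ has a continuous density $\rho$ with $0<\inf\rho\le\sup\rho<\infty$.
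- **D.1** The $x_i$ are independent with law $\mu$. The number $N\ge1$ of labels $y_i\in\mathbb R$ is fixed.
- **W.1** The kernel $\eta\ge0$ is non-increasing and compactly supported, with $\eta(0+)=\eta(0)>0$.
- **L.1** $\varepsilon_n\to0$ and $n\varepsilon_n^d/\log n\to\infty$.

For growing hyperedges we add the following.

- **M.2** $\rho$ is uniformly continuous.
- **W.2** $\eta(0)-\eta(t)\le Ct^\gamma$ for some $\gamma>0$. If $\eta$ is constant near $0$, we allow $\gamma=\infty$.
- **L.2** $q_n\to\infty$ and $n\varepsilon_n^dq_n^{-d/\gamma}/\log n\to\infty$.
- **H.1** The following limits exist:
$$\alpha=\lim_{n}\frac{\log Z_n}{q_n}\in[0,\infty],\qquad \Phi(t)=\lim_n\frac1{q_n}\log\frac{A_n(t)}{A_n(1)}\quad(t>0).$$

The functions defining $\Phi$ are non-decreasing and $1$-Lipschitz in $\log t$. Their convergence is therefore locally uniform, and H.1 always holds along a subsequence. Our proofs apply along subsequences as well.

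If only the size $q_n+1$ is used, then $\Phi=\log$. For a fixed sequence with $(\lambda_k\tau_k)^{1/k}\to\ell\in(0,\infty)$, we have $\Phi(t)=\log_+(\ell t)-\log_+\ell$.

### 3.3. Theorem statements

#### 3.3.1. Growing hyperedges

Let $V=\Phi\circ\rho$. The *pass height* $m(x,x')$ is the supremum, over paths in $\Omega$ from $x$ to $x'$, of the minimum of $V$ on the path. The *prominence* of label $j$ is
$$\pi_j=V(x_j)-\max\{m(x_i,x_j):\ i\le N,\ V(x_i)>V(x_j)\}\in[0,\infty],$$
where $\max\emptyset=-\infty$. We call label $j$ *retained* if $\pi_j\ge\alpha$. The *score* of label $i$ at $x$ is
$$s_i(x)=\min\{V(x_i),\ m(x,x_i)+\alpha\}.$$
Let $I(x)$ be the set of labels with the largest score at $x$. It always contains a retained label (Section 4.2). Let $J(x)$ be the smallest interval containing $y_i$ for all retained $i\in I(x)$.

**Theorem 3.1 (Asymptotic analysis for growing hyperedges).** *Assume M.2, W.2, L.2 and H.1. Almost surely, the following holds. Let $x\in\Omega$; if $x=x_j$ is a labeled point, assume $y_j\in J(x)$. Then there are $r,c>0$ such that, for all large $n$,*
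$$\max_{\Omega_n\cap B(x,r)}\operatorname{dist}\big(u_n,J(x)\big)\le e^{-cq_n}.$$

**Corollary 3.2 (Sharp threshold).** *In addition, suppose that the labels are not all equal.*

1. *(Propagation to clusters) Let $t_i=\max\{m(x_i,x_j):y_j\ne y_i\}$. If $\alpha<V(x_i)-t_i$, then $u_n\to y_i$ locally uniformly on the component of $\{V>t_i\}$ containing $x_i$.*

*Suppose also that $V(x_1),\dots,V(x_N)$ are distinct, with $V(x_1)$ the largest, and put $\alpha_c=\max\{\pi_j:y_j\ne y_1\}$.*

2. *(Well-posed case) If $\alpha<\alpha_c$, then $u_n\to y_j$ uniformly near every $x_j$ with $\pi_j>\alpha$. No subsequence converges to a constant in $\mathrm{TL}^p$.*
3. *(Ill-posed case) If $\alpha>\alpha_c$, then $(\mu_n,u_n)\to(\mu,y_1)$ in $\mathrm{TL}^p$.*

As in [17], well-posedness refers to nontrivial propagation as opposed to collapse. Taking $N=2$ and $\Phi=\log$ gives (1.1).

Below a pass, several labels can have the same score, so $J(x)$ need not be a point. The next result resolves such ties by gradient ascent. Let $X_s(x)$ solve $\dot X=\nabla\rho(X)$ with $X_0=x$.

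**Theorem 3.3 (Propagation to basins).** *There is $c_0=c_0(d,p,\gamma)>0$ with the following property. In the setting of Theorem 3.1, let $d\ge2$ and $\rho\in C^3(\Omega)$, and let $\Phi$ be non-constant on $(0,\inf\rho]$. Assume $q_n\varepsilon_n\to0$ and $\varepsilon_n\ge n^{-c_0}$. Then, almost surely:*

1. *Suppose that $X_s(x)\to z\in\Omega$ as $s\to\infty$, and that the closure of this trajectory contains no labeled point. Then $\operatorname{dist}(u_n(x_{j_n}),J(z))\to0$ whenever $\Omega_n\ni x_{j_n}\to x$.*
2. *Suppose that almost every trajectory converges to one of finitely many points $z_l\in\Omega$, and that each $J(z_l)$ is a point $\{v_l\}$. Then $(\mu_n,u_n)\to(\mu,u)$ in $\mathrm{TL}^p$, where $u=v_l$ on the basin of $z_l$.*

#### 3.3.2. Bounded hyperedges

Let $q$ and $\lambda_1,\dots,\lambda_q>0$ be fixed. Let $\omega$ be the area of the unit sphere, and set
$$a=\sum_k\lambda_k\sigma_k\rho^{k+1},\qquad b=2\sum_k\lambda_k\tau_k\rho^k .$$
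For positive weights $w_i$, let $c(w)$ be the minimizer of $c\mapsto\sum_iw_i|y_i-c|^p$. A penalty with an infinite coefficient is read as a constraint.

**Theorem 3.4 (Asymptotic analysis for bounded hyperedges).** *Almost surely, $(\mu_n,u_n)\to(\mu,u)$ in $\mathrm{TL}^p$ in each of the following cases.*

1. *(Well-posed and critical cases) If $n\varepsilon_n^p\to\kappa\in[0,\infty)$, then $u$ is the minimizer in $W^{1,p}(\Omega)$ of*
$$F_\kappa(v)=\int_\Omega a|\nabla v|^p\,dx+\frac1\kappa\sum_{i\le N}b(x_i)|v(x_i)-y_i|^p.$$
2. *(Ill-posed case) Suppose $n\varepsilon_n^p\to\infty$ and, if $p=d$, also $n\varepsilon_n^d/(\log n)^{d-1}\to\infty$. Then $u=c(w)$ with $w_i=b(x_i)$.*
3. *(Logarithmic case) If $p=d\ge3$ and $n\varepsilon_n^d/(\log n)^{d-1}\to\vartheta\in[0,\infty)$, then $u=c(w)$ with*
$$w_i=\Big[\big(\vartheta/b(x_i)\big)^{\frac1{d-1}}+\tfrac1d\big(\omega a(x_i)\big)^{-\frac1{d-1}}\Big]^{1-d}.$$

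*In cases 1 and 2, moreover, $\max_{N<j\le n}|u_n(x_j)-u(x_j)|\to0$.*

Every sequence satisfying L.1 has a subsequence in one of these cases, so Theorem 3.4 contains the theorem of [17]. Case 3 already occurs on graphs, where the weights change from $\rho(x_i)^2$ to $\rho(x_i)$ as $\vartheta$ increases.

## 4. Proofs

Constants $C,c>0$ do not depend on $n$, and all estimates are for large $n$. Adjusting the coefficients, we assume $\eta(0)=1$. Fix $R\ge2$ with $\eta=0$ on $[R/2,\infty)$, and write $\phi(t)=|t|^{p-2}t$.

### 4.1. Auxiliary results

**Lemma 4.1 (Transport maps).** *Let $\delta=\delta_n\to0$ and $\beta_n:=\log n/(n\delta^d\varepsilon^d)\to0$. Almost surely, for large $n$, there are a density $\rho_n$ and a map $T_n:\Omega\to\Omega_n$, fixing $\Omega_n$, such that*
$$(T_n)_\#(\rho_n\,dx)=\mu_n,\qquad |T_n-\mathrm{Id}|\le\delta\varepsilon,\qquad \|\rho_n-\rho\|_\infty\le C\beta_n^{1/4}.$$

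*Proof.* Take the Voronoi cells in $\Omega$ of a maximal $\delta\varepsilon/2$-separated subset. There are at most $Cn$ cells $Q$. Each has diameter at most $\delta\varepsilon$ and satisfies $\mu(Q)\ge c(\delta\varepsilon)^d$. By Chernoff's bound, the event $|\mu_n(Q)/\mu(Q)-1|>\beta_n^{1/4}$ has probability at most $2\exp(-c\beta_n^{-1/2}\log n)$. By Borel–Cantelli, it eventually occurs for no cell. Set $\rho_n=\rho\,\mu_n(Q)/\mu(Q)$ on $Q$, and divide $Q$ among its vertices into parts of mass $1/n$. ∎

We identify $v:\Omega_n\to\mathbb R$ with $v\circ T_n$, extended by zero. Continuum competitors are first restricted to $\Omega_n$. Define
$$W^{(k)}_{ij}=(n\varepsilon^d)^{1-k}\sum_{i_2,\dots,i_k}P\Big(\frac{x_i}\varepsilon,\frac{x_j}\varepsilon,\frac{x_{i_2}}\varepsilon,\dots,\frac{x_{i_k}}\varepsilon\Big),\qquad W_{ij}=\sum_k\lambda_{n,k}W_{ij}^{(k)}.$$
Let $K_n(x,z)=\rho_n(x)\rho_n(x+\varepsilon z)W_{ij}$ when $T_nx=x_i$ and $T_n(x+\varepsilon z)=x_j$. Set $K_n=0$ if either point is outside $\Omega$. With $Dv(x,z)=(v(x+\varepsilon z)-v(x))/\varepsilon$,
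$$E_n(v)=\frac1{n^2\varepsilon^{d+p}}\sum_{i,j}W_{ij}|v(x_i)-v(x_j)|^p=\iint K_n|Dv|^p\,dz\,dx .$$

Since $W_{ij}>0$ for $|x_i-x_j|\le3\delta\varepsilon$, the weighted graph is connected. Thus $u_n$ is unique, and truncation shows that $\min y_i\le u_n\le\max y_i$. At unlabeled vertices $L_nu_n=0$, where
$$L_nv(x_i)=\sum_jW_{ij}\,\phi\big(v(x_i)-v(x_j)\big).$$
We call $v\ge0$ a *subsolution* at $x_i$ if $L_nv(x_i)\le0$. This is automatic when $v(x_i)=0$.

**Lemma 4.2 (Subsolutions).**

1. *If $L_nv(x_i)=0$, then $|v-t|$ and $(v-t)_+$ are subsolutions at $x_i$. If $v$ is a subsolution at $x_i$, so is $v^s$ for $s\ge1$.*
2. *A subsolution at $x_i$ satisfies $v(x_i)^p\sum_jW_{ij}\le C\sum_jW_{ij}v(x_j)^p$.*
3. *If $\zeta\ge0$ and $v$ is a subsolution wherever $\zeta\ne0$, then*
$$E_n(\zeta v)\le\frac C{n^2\varepsilon^{d+p}}\sum_{i,j}W_{ij}\,v(x_i)^p|\zeta(x_i)-\zeta(x_j)|^p.$$

*Proof.* If $f$ is convex and $\ell\in\partial f(v(x_i))$, then $L_nf(v)(x_i)\le\phi(\ell)L_nv(x_i)$. This gives part 1. Part 2 follows from Jensen's inequality and the bound $\phi(s-t)\ge(s/2)^{p-1}-2t^{p-1}$ for $s,t\ge0$.

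For part 3, let $s,t\ge0$ and $f\ge g\ge0$. Young's inequality gives
$$\phi(s-t)(f^ps-g^pt)\ge\tfrac12f^p|s-t|^p-Ct^p(f-g)^p.$$
Hence
$$|fs-gt|^p\le2^p\phi(s-t)(f^ps-g^pt)+C(s^p+t^p)|f-g|^p,$$
and by symmetry this also holds for $f\le g$. Sum it against $W_{ij}$. The first term on the right becomes $2^{p+1}\sum_i(\zeta^pv\,L_nv)(x_i)\le0$. ∎

The next lemma is what allows $k$ to grow. It trades a displacement of the points for a dilation, whose effect on integrals is explicit.

**Lemma 4.3 (Perturbation of the product kernel).** *Let $0<\theta<1$ and $\varsigma=\eta(s/\theta)^{k(k+1)/2}>0$. If two configurations of $k+1$ points satisfy $|z_l-z'_l|\le s/2$ for all $l$, then*
$$\varsigma\,P\big(\mathbf z/(1-\theta)\big)\le P(\mathbf z')\le\varsigma^{-1}P\big((1-\theta)\mathbf z\big).\tag{4.1}$$
*Moreover, $\eta_k\le\eta_k(0)$ everywhere, and $\eta_k(z)\ge\varsigma(1-\theta)^{dk}\eta_k(0)$ for $|z|\le s/2$.*

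*Proof.* Suppose $t'\le(1-\theta)t+s$. If $t\ge s/\theta$, then $t'\le t$; otherwise $t'\le s/\theta$. In both cases $\eta(t')\ge\eta(s/\theta)\eta(t)$. Applying this to each factor proves (4.1).

The Cauchy–Schwarz inequality and translation invariance of $P$ give
$$\eta_k(z)\le\int P(z_2,\dots,z_k)\prod_{l\ge2}\eta(|z_l|)\eta(|z_l-z|)\le\int P(z_2,\dots,z_k)\prod_{l\ge2}\eta(|z_l|)^2=\eta_k(0).$$
For the last claim, integrate (4.1) with $\mathbf z=(0,0,z_2,\dots,z_k)$ and $\mathbf z'=(0,z,z_2,\dots,z_k)$. ∎

For a connected Lipschitz domain $G\subset\Omega$, let $\bar v_G$ be the mean of $v$ on $G$, and set
$$[v]_G=\inf_{g\in W^{1,p}(G)}\Big(\|\nabla g\|_{L^p(G)}+\varepsilon^{-1}\|v-g\|_{L^p(G)}\Big),\qquad Mv(x)=\Big(\varepsilon^{-d}\int_{B(x,R\varepsilon)}|v|^p\Big)^{1/p}.$$
Let $\chi=1+1/d$. Let $\Lambda_n$ equal $\varepsilon^{1-d/p}$, $(\log\frac1\varepsilon)^{1-1/d}$ or $1$ when $p<d$, $p=d$ or $p>d$, respectively. Then $\Lambda_n^p\le Z_n$.

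**Lemma 4.4 (Sobolev inequalities).** *If $K_n(x,z)\ge H$ whenever $x,x+\varepsilon z\in G$ and $|z|\le\varrho$, where $\varrho\le1$, then*
$$[v]_G^p\le C\varrho^{-d-p}H^{-1}E_n(v).\tag{4.2}$$
*For every $v$,*
$$\|v-\bar v_G\|_{L^p(G)}\le C[v]_G,\qquad \|M((v-\bar v_G)\mathbf 1_G)\|_\infty\le C\Lambda_n[v]_G,\tag{4.3}$$
$$\|M(v\mathbf 1_G)\|_{\chi p}\le C\big([v]_G+\|v\|_{L^p(G)}\big).\tag{4.4}$$

*Proof.* Let $g(x)$ be the average of $v$ over $G$ against a smooth bump of radius $\varrho\varepsilon$ centered at $x$. The normalizing integral is at least $c(\varrho\varepsilon)^d$. Since constants are reproduced,
$$|\nabla g(x)|+\varepsilon^{-1}|v(x)-g(x)|\le C\varrho^{-d-1}\int_{|z|\le\varrho,\ x+\varepsilon z\in G}|Dv(x,z)|\,dz .$$
Jensen's inequality gives (4.2).

For the other claims, write $v=g+(v-g)$ with $g$ nearly optimal. The first is then Poincaré's inequality. Young's convolution inequality gives, for $p\le s\le\infty$,
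$$\|Mf\|_s\le C\|f\|_s,\qquad \|Mf\|_s\le C\varepsilon^{d/s-d/p}\|f\|_p,\qquad \|Mf\|_\infty\le C\varepsilon^{-d/s}\|f\|_s .$$
Apply the middle bound to $v-g$, noting that $1+d/(\chi p)-d/p>0$. Apply the other two to $g-\bar g_G$, using the embeddings of Section 2.2. When $p=d$, take $s=\log\frac1\varepsilon$ in the last bound. ∎

When $p=d$, we also use the logarithmic cutoff
$$\psi_{j}(x)=\min\Big\{1,\frac{\log_+(r/|x-x_j|)}{\log(r/(R\varepsilon))}\Big\}\tag{4.5}$$
with a small fixed $r$. For $|z|\le R$, it satisfies $|D\psi_j|\le C/(\log\frac1\varepsilon\cdot\max\{|x-x_j|,\varepsilon\})$. Thus $\iint_{|z|\le R}|D\psi_j|^d\le C(\log\frac1\varepsilon)^{1-d}$.

### 4.2. Growing hyperedges

Multiplying $E_n$ by a constant, we assume $A_n(1)=1$. By L.2, we can choose $\theta_n\to0$, with $\theta_n\ge1/q$, so slowly that Lemma 4.1 applies to $\delta=\theta_n^2q^{-1/\gamma}$. Note that $\delta=e^{-o(q)}$.

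**Lemma 4.5 (Induced weights).** *Uniformly in $i,j$,*
$$W_{ij}\le e^{q(V(x_i)+o(1))}\mathbf 1_{\{|x_i-x_j|\le R\varepsilon/2\}}.\tag{4.6}$$
*If $|x_i-x_j|\le3\delta\varepsilon$ and $B(x_i,R\varepsilon)\subset\Omega$, then $W_{ij}\ge e^{q(V(x_i)-o(1))}$.*

*Proof.* Put $z_1=(x_j-x_i)/\varepsilon$ and $z_l'=(T_n(x_i+\varepsilon z_l)-x_i)/\varepsilon$. Then
$$W^{(k)}_{ij}=\int P(0,z_1,z_2',\dots,z_k')\prod_{l=2}^k\rho_n(x_i+\varepsilon z_l)\,dz_2\cdots dz_k,$$
where the integral is restricted to $x_i+\varepsilon z_l\in\Omega$. By M.2, the product of densities equals $\rho(x_i)^ke^{o(q)}$ on the support of the integrand.

Use Lemma 4.3 with $s=6\delta$ and $\theta=\theta_n$. Assumption W.2 gives $\eta(s/\theta)=1-o(1/q)$. Both $\varsigma$ and $(1-\theta)^{dk}$ are therefore $e^{-o(q)}$, uniformly for $k\le q$. Comparison with $(0,z_1,z_2,\dots,z_k)$ yields
$$W_{ij}^{(k)}\le e^{o(q)}\rho(x_i)^k\eta_k(0).$$
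Under the hypotheses of the lower bound, comparison with $(0,0,z_2,\dots,z_k)$ yields $W_{ij}^{(k)}\ge e^{-o(q)}\rho(x_i)^k\eta_k(0)$. Lemma 4.3 also shows that
$$e^{-o(q)}\delta^d\eta_k(0)\le\tau_k\le C\eta_k(0).$$
Now sum over $k$ and use $A_n(\rho)=e^{q(V+o(1))}$. ∎

We record three consequences. First, for $G\Subset\Omega$, (4.2) with $\varrho=\delta$ gives
$$[v]_G^p\le e^{-q(\inf_GV-o(1))}E_n(v).\tag{4.7}$$
Second, let $v$ be a subsolution at a vertex $x_i\in G$. Since $\sum_jW_{ij}\ge n\varepsilon^de^{q(V(x_i)-o(1))}$, Lemma 4.2(2) gives
$$v(x_i)\le e^{o(q)}Mv(x)\qquad\text{whenever }T_nx=x_i.\tag{4.8}$$
Third, let $B\Subset\Omega$ be a ball centered at a labeled point $x_i$. The edges at $x_i$ alone show that
$$\varepsilon^{-d}\int_{B(x_i,\delta\varepsilon)}|v-v(x_i)|^p\le n\varepsilon^p\,e^{-q(V(x_i)-o(1))}E_n(v).$$
By (4.3), the same integral with $\bar v_B$ in place of $v(x_i)$ is at most $C\Lambda_n^p[v]_B^p$. Together, these control $\delta^d|v(x_i)-\bar v_B|^p$. Using (4.3) and (4.7), we obtain
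$$\|v-v(x_i)\|^p_{L^p(B)}\le Z_n\,e^{-q(\inf_BV-o(1))}E_n(v).\tag{4.9}$$

**Lemma 4.6 (Local maximum estimate).** *Let $\nu>0$, and let $V$ oscillate by at most $\nu$ on $B=B(x,2r)\Subset\Omega$. For large $n$, every subsolution on $\Omega_n\cap B$ satisfies*
$$\max_{\Omega_n\cap B(x,r/4)}v\le e^{(d+2)\nu q}\|v\|_{L^p(B)}.$$

*Proof.* Write $\|v\|_{s,r'}$ for the $L^s(\mu_n)$ norm on $B(x,r')$. Let $r/2\le r'<r''\le r$, with $h=r''-r'\ge6R\varepsilon$. Take a $3/h$-Lipschitz cutoff $\zeta$ equal to $1$ on $B(x,r'+h/3)$ and to $0$ outside $B(x,r''-h/3)$. By Lemma 4.2(3), (4.6) and (4.7),
$$[\zeta v]_B^p\le e^{q(\nu+o(1))}h^{-p}\|v\|^p_{p,r''}.$$
On $T_n^{-1}B(x,r')$, (4.8) gives $v\le e^{o(q)}M(\zeta v)$. Since $p>1$, (4.4) implies
$$\|v\|_{\chi p,r'}\le e^{\nu q}h^{-1}\|v\|_{p,r''}.$$

Let $l_*$ be the least integer with $\chi^{l_*}\ge\log\frac1\varepsilon$, and put $r_l=(1+2^{-l})r/2$. For $l<l_*$, the gaps $r_l-r_{l+1}$ exceed $c(\log\frac1\varepsilon)^{-C}\gg\varepsilon$. We may therefore apply the last estimate to the subsolutions $v^{\chi^l}$. Since $\sum_{l\ge0}\chi^{-l}=d+1$, this gives
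$$\|v\|_{\chi^{l_*}p,\,r/2}\le Ce^{(d+1)\nu q}\|v\|_{p,r}.$$
Finally, apply (4.8) to $v^{\chi^{l_*}}$. It bounds the required maximum by the left side times $(e^{o(q)}\varepsilon^{-d/p})^{\chi^{-l_*}}=e^{o(q)}$. ∎

**Proposition 4.7 (Decay of subsolutions).** *Let $\emptyset\ne I\subset\{1,\dots,N\}$. Let $v_n\ge0$ be uniformly bounded, vanish at $x_i$ for $i\in I$, and be subsolutions at all unlabeled vertices. Suppose that $x\in\Omega\setminus\{x_j:j\le N,\ j\notin I\}$ satisfies*
$$\max_{i\in I}s_i(x)>\max_{j\notin I}s_j(x).\tag{4.10}$$
*Then $v_n\le e^{-cq}$ on a fixed neighborhood of $x$, for some $c>0$.*

*Proof.* Choose $i\in I$ and real numbers with $\max_{j\notin I}s_j(x)<t_0<t<t_1:=s_i(x)$.

*Step 1: a cutoff.* We construct $0\le\zeta\le1$ that equals $1$ on a fixed neighborhood of $x$, vanishes at the labels outside $I$, and satisfies
$$E_n(\zeta)\le Z_n^{-1}e^{q(t+o(1))}.\tag{4.11}$$

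If $\alpha=\infty$, set $U=\Omega$ and $\zeta_0=1$. Otherwise $V(x)>t-\alpha$, and we let $U$ be the component of $\{V>t_0-\alpha\}$ containing $x$. By M.2, $V$ extends continuously to $\overline\Omega$. Choose a smooth $0\le f\le1$ that equals $0$ near $\{V\le t_0-\alpha\}$ and $1$ near $\{V\ge t-\alpha\}$, and put $\zeta_0=f\mathbf 1_U$.

The gradient of $\zeta_0$ in $\Omega$ is bounded and vanishes where $V\ge t-\alpha$. Neighboring vertices are joined in $\Omega$ by paths of length $O(\varepsilon)$. Hence the differences of $\zeta_0$ along edges are $O(\varepsilon)$, and they vanish unless $V\le t-\alpha+o(1)$ there. By (4.6), $\zeta_0$ satisfies (4.11).

Let $j\notin I$ be a label with $x_j\in U$. Then $m(x,x_j)+\alpha>t_0>s_j(x)$, so $V(x_j)=s_j(x)<t$. Take a small ball about $x_j$, away from $x$, on which $V<t$. Consider three functions supported inside it and equal to $1$ at $x_j$:

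- a fixed Lipschitz bump;
- the indicator of the vertex $x_j$;
- the cutoff (4.5), if $p=d$.

By (4.6), their energies are at most $e^{q(t+o(1))}$ times $1$, $(n\varepsilon^p)^{-1}$ and $(\log\frac1\varepsilon)^{1-d}$, respectively. The one with least energy, $\zeta_j$, thus satisfies (4.11). We take $\zeta=\zeta_0\prod_j(1-\zeta_j)$.

*Step 2: propagation from $x_i$.* Put $g=\zeta v_n$, so that $g(x_i)=0$. Lemma 4.2(3) gives $E_n(g)\le CE_n(\zeta)$. Fix $\nu>0$, and choose a ball $B_i\Subset\Omega$ about $x_i$ on which $V>t_1-\nu$. By (4.9) and (4.11),
$$\|g\|^p_{L^p(B_i)}\le e^{-q(t_1-t-\nu-o(1))}.\tag{4.12}$$
Choose a connected Lipschitz domain $G\Subset\Omega$ containing $x$ and $x_i$ on which $V>m(x,x_i)-\nu$. By the definition of $s_i$,
$$m(x,x_i)+q^{-1}\log Z_n\ge t_1-o(1).$$
So (4.7) and (4.11) bound $[g]_G^p$ by the right side of (4.12). Since $G\cap B_i$ has positive measure, (4.3) gives the same bound for $\|g\|_{L^p(G)}^p$.

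Near $x$ we have $g=v_n$, and $v_n$ is a subsolution there. Lemma 4.6 on a small ball now gives, near $x$,
$$v_n\le\exp\Big(q\Big[(d+2)\nu-\frac{t_1-t-\nu}p+o(1)\Big]\Big).$$
Taking $\nu$ small completes the proof. ∎

*Proof of Theorem 3.1.* The scores are continuous in $x$. Concatenating paths shows that
$$s_i(x)\ge\min\{s_j(x),s_i(x_j)\}.$$
Put $S=\max_is_i$. By definition, $j$ is not retained exactly when $S(x_j)>V(x_j)$. Hence every non-retained $j\in I(x)$ satisfies
$$S(x_j)>V(x_j)\ge S(x)\qquad\text{and}\qquad I(x_j)\subset I(x).\tag{4.13}$$
In that case each $i\in I(x_j)$ has $V(x_i)>V(x_j)$. So a label in $I(x)$ with the largest value of $V$ is retained, and $Y(x)=\max J(x)$ is well defined.

We claim that every $x'\ne x$ close enough to $x$ has a neighborhood on which
$$u_n\le Y(x)+e^{-cq}\tag{4.14}$$
for some $c>0$. We also claim this for $x'=x$, unless $x=x_j$ is labeled with $y_j>Y(x)$. The proof is by induction on the number of labels $j$ with $S(x_j)>S(x)$.

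Let $j\in I(x)$ be non-retained; in the base case there is no such $j$. By (4.13), $x_j\ne x$, $Y(x_j)\le Y(x)$, and the induction hypothesis applies to $x_j$. By compactness, (4.14) holds on a neighborhood of the boundary of a small ball $B_j$ about $x_j$. We may assume $x\notin\overline{B_j}$ and use the same $c$ for all $j$.

Define $v_n=0$ in these balls, and $v_n=(u_n-Y(x)-e^{-cq})_+$ elsewhere. The second expression vanishes near each $\partial B_j$, so $v_n$ is a subsolution at every unlabeled vertex. It vanishes at all labels in $I(x)$.

Take $I=I(x)$, adding $j$ if $x=x_j$ and $y_j\le Y(x)$. Condition (4.10) holds at $x$, and hence at nearby points. Proposition 4.7 proves the claim, with a smaller $c$. The lower bound follows by changing the sign of the labels. ∎

*Proof of Corollary 3.2.* Let $x$ lie in the component in part 1. Then $s_i(x)>t_i+\alpha$. If $y_j\ne y_i$, then $m(x,x_j)\le t_i$, since otherwise $m(x_i,x_j)>t_i$. Thus $J(x)=\{y_i\}$, and all labels in the component equal $y_i$.

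In part 2, $\pi_j>\alpha$ implies $s_i(x_j)<V(x_j)=s_j(x_j)$ for all $i\ne j$, so $J(x_j)=\{y_j\}$. This applies to $j=1$ and to some $j$ with $y_j\ne y_1$.

In part 3, all retained labels equal $y_1$. So $u_n\to y_1$ locally uniformly away from the labeled points, and $u_n$ is bounded. ∎

**Remark 4.8 (Distinct vertices).** If $q_n=O(\log n)$, Theorem 3.1 and Corollary 3.2 also hold when tuples with repeated indices are removed from $E_n$. Only connectedness and the lower bound in Lemma 4.5, for $i\ne j$, need checking. Replace each $T_n(x_i+\varepsilon z_l)$ by an independent uniform vertex of the same Voronoi cell. Cells contain $\gg\log n$ vertices, so the tuple has distinct entries with probability $e^{-o(q)}$. Connectedness follows by taking all additional vertices from the cell of $x_i$.

### 4.3. Proof of Theorem 3.3

If $\gamma=\infty$, we use $\gamma=1$ in this subsection.

**Lemma 4.9 (Strict supersolutions).** *Let $\varphi$ be $C^2$ near a compact set $Q\subset\Omega$, with $\nabla\varphi\cdot\nabla\rho<0$ on $Q$. For a suitable $c_0(d,p,\gamma)$ and large $n$, $L_n\varphi>0$ on $\Omega_n\cap Q$.*

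*Proof.* Lemma 4.3 with $\theta=1/q$ and $s=q^{-1-3/\gamma}$ shows that the probability density $\eta_k/\tau_k$ is bounded by $Cs^{-d}$. Hence, for some $C_1=C_1(p,\gamma)$,
$$q^{-C_1}\tau_k\le\sigma_k\le C\tau_k\qquad(k\le q).\tag{4.15}$$
Fix $x=x_i\in Q$, and put $\xi=\nabla\varphi(x)$ and $g=\nabla\log\rho(x)$. We claim that, uniformly in $x$ and $k\le q$,
$$\frac1{n\varepsilon^d}\sum_jW^{(k)}_{ij}\phi\Big(\frac{\varphi(x_j)-\varphi(x)}\varepsilon\Big)=\varepsilon\sigma_k\rho(x)^k\Big[\frac{k+1}2|\xi|^{p-2}\xi\cdot g+O(1+k^2\varepsilon)\Big].\tag{4.16}$$

Apply Lemma 4.1 anew with $\delta=\varepsilon^{C_2}$. For $c_0$ small in terms of $C_2$ and $d$, it gives $\|\rho_n-\rho\|_\infty\le\delta$. Write $P=P(0,z_1,\dots,z_k)$. Both $P$ and its transported version lie between the bounds in (4.1), with $s=2\delta$ and $\theta=\sqrt\delta$. Their $L^1$ distance is therefore at most $C\tau_k(k\sqrt\delta+k^2\delta^{\gamma/2})$. It follows that the left side of (4.16) differs from
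$$\int P\;\phi\Big(\frac{\varphi(x+\varepsilon z_1)-\varphi(x)}\varepsilon\Big)\prod_{l=1}^k\rho(x+\varepsilon z_l)\,dz_1\cdots dz_k\tag{4.17}$$
by at most $C\tau_k\rho(x)^k(k\sqrt\delta+k^2\delta^{\gamma/2}+\delta^{\min\{1,p-1\}})$. Since $q\le1/\varepsilon$, (4.15) makes this $O(\varepsilon\sigma_k\rho(x)^k)$ for large $C_2$.

In (4.17), replacing the factor $\phi(\cdot)$ by $\phi(\xi\cdot z_1)$ changes that factor by at most
$$C\varepsilon|z_1|^2\big(|\xi\cdot z_1|^{p-2}+|z_1|^{p-2}\big).$$
Its integral against the radial function $\eta_k$ is $O(\varepsilon\sigma_k)$, because $p>1$ and $|\xi|\ge c$. Next, as $k\varepsilon\to0$,
$$\prod_l\rho(x+\varepsilon z_l)=\rho(x)^k\Big(1+\varepsilon g\cdot\sum_lz_l+O\Big(k\varepsilon^2\sum_l|z_l|\Big)\Big).$$
The constant term contributes zero by oddness. The remainder gives the error $k^2\varepsilon$ in (4.16), since $\int P|z_1|^{p-1}|z_l|\le\int P|z_1|^p\le C\sigma_k$ by Hölder's inequality and symmetry.

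For the linear term we use a reflection, as in [17]. The simultaneous substitution $z_l\mapsto z_1-z_l$ for $l\ge2$ preserves $P$. Hence
$$\int P\,\phi(\xi\cdot z_1)\sum_lz_l=\frac{k+1}2\int\eta_k(z)\phi(\xi\cdot z)z\,dz=\frac{k+1}2\sigma_k|\xi|^{p-2}\xi.$$
This proves (4.16).

The bracket in (4.16) is at most $C-ck$, and so at most $-1$ beyond a fixed $k_0$. Choose $t<\inf\rho$ with $\Phi(t)<\Phi(\inf\rho)$. By (4.15),
$$\sum_{k\le k_0}\lambda_{n,k}\sigma_k\rho(x)^k\le CA_n(t)\le e^{-cq}\sum_{k\le q}\lambda_{n,k}\sigma_k\rho(x)^k .$$
The sum of (4.16) with weights $\lambda_{n,k}$ is therefore negative, which means $L_n\varphi(x)>0$. ∎

*Proof of Theorem 3.3.* The function
$$u^*(x)=\lim_{r\to0}\limsup_n\max_{\Omega_n\cap B(x,r)}u_n$$
is upper semicontinuous. We show that $u^*(x)\le u^*(X_T(x))$ for every $T>0$. This is trivial if $\nabla\rho(x)=0$.

Otherwise, take $C^2$ flow-box coordinates $(s,\xi)\in[-s_0,T]\times\{|\xi|\le r\}$ on a thin tube containing no labeled point. In these coordinates $x=(0,0)$ and $\nabla\rho=\partial_s$. For $\nu>0$, put
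$$\varphi=(\max y_i-\min y_i)\big(|\xi|^2/r^2+(s_-/s_0)^3\big)+\nu(T-s).$$
Then $\partial_s\varphi\le-\nu$, so Lemma 4.9 applies.

Consider a vertex maximizing $u_n-\varphi$ in the tube. If all its neighbors were in the tube, we would have $0=L_nu_n\ge L_n\varphi>0$ there. It therefore lies within $R\varepsilon$ of the boundary. On the faces $|\xi|=r$ and $s=-s_0$ we have $u^*-\varphi\le\min y_i$, and $\varphi\ge0$ everywhere. Thus
$$u^*(x)-\nu T\le\sup_{|\xi|\le r}u^*(T,\xi).$$
Let $\nu,r\to0$, and then $T\to\infty$. Theorem 3.1 gives $u^*(x)\le u^*(z)\le\max J(z)$. Changing signs proves part 1.

For $d\ge2$, the trajectories through labeled points form a null set. Almost surely no $z_l$ is labeled. Part 2 now follows from part 1 by bounded convergence. ∎

### 4.4. Proof of Theorem 3.4

Take any $\delta\to0$ allowed by Lemma 4.1. Balls of radius $R\varepsilon$ contain $O(n\varepsilon^d)$ vertices, and $\lambda_1>0$. Hence $W_{ij}\le C$, and $W_{ij}\ge c$ when $|x_i-x_j|\le c\varepsilon$. Lemmas 4.2 and 4.4 give
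$$[v]_\Omega^p\le CE_n(v),\qquad |u_n(x_j)-t|\le CM\big((u_n-t)\mathbf 1_\Omega\big)(x_j)\quad(j>N,\ t\in\mathbb R).\tag{4.18}$$

Let $K(x,z)=\sum_k\lambda_k\rho(x)^{k+1}\eta_k(z)$, so that $\int K|\xi\cdot z|^p\,dz=a|\xi|^p$. For $\Omega'\Subset\Omega$, there are functions $e_n\to0$ in $L^1(\mathbb R^d)$ such that
$$|K_n(x,z)-K(x,z)|\le e_n(z)\ \ (x\in\Omega'),\qquad \|Dv(\cdot,z)\|_{L^p(\Omega')}\le C[v]_\Omega\ \ (|z|\le R).\tag{4.19}$$
The first bound follows from (4.1), with $s=2\delta$ and $\theta=\sqrt\delta$, and the continuity of dilations in $L^1$. The second follows by splitting $v=g+(v-g)$, and its constant does not depend on $\Omega'$.

Integrating the first bound in $z$ shows that $\frac2{n\varepsilon^d}\sum_{j\ne i}W_{ij}\to b(x_i)$ for $i\le N$. Consequently, if $v_n(x_i)=y_i$ and $v_n\to t$ uniformly on the other neighbors of $x_i$, the edges at $x_i$ contribute
$$(n\varepsilon^p)^{-1}\big(b(x_i)|t-y_i|^p+o(1)\big)\tag{4.20}$$
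to $E_n(v_n)$.

**Case 1.** Here $p>d$. For $\varphi\in C^\infty(\overline\Omega)$, (4.19) and the boundedness of $K_n$ give $E_n(\varphi)\to\int a|\nabla\varphi|^p$. If $\kappa>0$, overwrite $\varphi$ at the labeled points and use (4.20). If $\kappa=0$, use only those $\varphi$ that interpolate the labels. By density, $\limsup E_n(u_n)\le\min F_\kappa$.

By (4.18), there are $g_n$ bounded in $W^{1,p}(\Omega)$ with $\|u_n-g_n\|_p\le C\varepsilon$. Along a subsequence, $g_n\to u$ uniformly. Since $M((u_n-g_n)\mathbf 1_\Omega)\le C\varepsilon^{1-d/p}\to0$, (4.18) with $t=u(x_j)$ gives uniform convergence at unlabeled vertices.

Let $\Omega'\Subset\Omega\setminus\{x_1,\dots,x_N\}$. By (4.19), $Du_n$ is bounded in $L^p(\Omega'\times B(0,R))$. It converges weakly to its distributional limit $\nabla u\cdot z$. Integrate
$$|Du_n|^p\ge|\nabla u\cdot z|^p+p\,\phi(\nabla u\cdot z)(Du_n-\nabla u\cdot z)$$
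against $K_n$, add (4.20), and exhaust the punctured domain by sets $\Omega'$. This gives $\liminf E_n(u_n)\ge F_\kappa(u)$. The minimizer of $F_\kappa$ is unique, so the whole sequence converges.

**Case 2.** Extending the labels by zero shows that $E_n(u_n)\le C/(n\varepsilon^p)$. Let $c_n$ be the mean of $u_n$ on $\Omega$. By (4.3) and (4.18),
$$\max_{j>N}|u_n(x_j)-c_n|^p\le C\Lambda_n^p/(n\varepsilon^p)\to0.$$
Symmetry of the weights gives $\sum_{i\le N}L_nu_n(x_i)=0$. Dividing by $n\varepsilon^d$, we see that every limit point $c$ of $c_n$ satisfies $\sum_ib(x_i)\phi(y_i-c)=0$. This equation characterizes $c(w)$.

**Case 3.** Here $\ell:=\log\frac1\varepsilon\sim\frac1d\log n$. Define
$$H(c,t)=\sum_{i\le N}\Big(\frac{b(x_i)}\vartheta|y_i-t_i|^d+d^{d-1}\omega a(x_i)|t_i-c|^d\Big).$$
Minimizing over each $t_i$ gives $\min_tH(c,t)=\sum_iw_i|y_i-c|^d$. Fix $L\ge4R$, and choose $r$ so that the balls $B(x_i,4r)$ are disjoint and lie in $\Omega$.

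*Upper bound.* On $L\varepsilon\le|x-x_i|\le r/2$, Taylor's formula and (4.19) give, for the cutoff (4.5),
$$\int K_n|D\psi_i|^d\,dz\le\ell^{-d}\big(a(x)+C/L+o(1)\big)|x-x_i|^{-d}.$$
The remaining points contribute $O_L(\ell^{-d})$ to the energy. Since $a$ is continuous and $L$ is arbitrary, $\limsup\ell^{d-1}E_n(\psi_i)\le\omega a(x_i)$.

The function $c+\sum_i(t_i-c)\psi_i$ equals $t_i$ at all neighbors of $x_i$. Overwrite it with the labels, taking $t_i=y_i$ if $\vartheta=0$. By (4.20),
$$\limsup_n(\log n)^{d-1}E_n(u_n)\le\min H.\tag{4.21}$$

*Lower bound.* By (4.21), $E_n(u_n)\le C\ell^{1-d}\to0$. Choose $g_n$ with
$$\|\nabla g_n\|_d+\varepsilon^{-1}\|u_n-g_n\|_d\le CE_n(u_n)^{1/d}.$$
Pass to a subsequence along which $u_n\to c$ in $L^d$ and the mean of $g_n$ on $B(x_i,\varepsilon)$ converges to some $t_i$. For every fixed $L'$, the scaled Poincaré inequality gives
$$\varepsilon^{-d}\int_{B(x_i,L'\varepsilon)}|u_n-t_i|^d\to0.\tag{4.22}$$
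By (4.18), formula (4.20) applies to $u_n$ with $t=t_i$.

Let $\hat u$ be the mollification of $u_n$ at radius $L\varepsilon$. Consider the annuli
$$\mathcal A_i=\{3L\varepsilon<|x-x_i|<r\},\qquad \mathcal A_i'=\{2L\varepsilon<|x-x_i|<2r\}.$$
By (4.22), $\hat u\to t_i$ uniformly on the inner sphere of $\mathcal A_i$. Its mean tends to $c$ on some sphere with radius in $[r/2,r]$. Integrating along rays and applying Hölder's inequality, we find
$$\int_{\mathcal A_i}|\nabla\hat u|^d\ge\omega\,\ell^{1-d}\big(|t_i-c|^d+o(1)\big).$$

Splitting $u_n=g_n+(u_n-g_n)$ gives $\|\nabla^2\hat u\|_{L^d(B(x_i,2r))}\le C(L\varepsilon)^{-1}E_n(u_n)^{1/d}$. So, for $|z|\le R$, the difference quotient $(\hat u(\cdot+\varepsilon z)-\hat u)/\varepsilon$ is within $CL^{-1}E_n(u_n)^{1/d}$ of $\nabla\hat u\cdot z$ in $L^d(\mathcal A_i)$. By Jensen's inequality, its norm is at most $\|Du_n(\cdot,z)\|_{L^d(\mathcal A_i')}$. Integrating against $K(x_i,z)$ and using both parts of (4.19), we obtain
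$$a(x_i)\int_{\mathcal A_i}|\nabla\hat u|^d\le\int_{\mathcal A_i'}\!\int K_n|Du_n|^d\,dz\,dx+C\Big(\frac1L+\operatorname*{osc}_{B(x_i,2r)}\rho+o(1)\Big)E_n(u_n).$$

The annuli $\mathcal A_i'$ are disjoint and involve no edge at a labeled point. Sum over $i$, add (4.20), and multiply by $(\log n)^{d-1}$. Letting $n\to\infty$, then $L\to\infty$ and $r\to0$, gives
$$\liminf_n(\log n)^{d-1}E_n(u_n)\ge H(c,t).$$
By (4.21), $(c,t)$ minimizes $H$, so $c=c(w)$. Every subsequence has a further subsequence with this limit, which completes the proof. ∎

## 5. Conclusion

In the model of [17], the agreement between the graph and hypergraph thresholds depends on the hyperedges having bounded size. When their size grows, a label survives if its prominence exceeds $\alpha=\lim q_n^{-1}\log Z_n$, and is forgotten if its prominence is smaller. Classes separated by a density valley can thus be learned from finitely many labels for every $p>1$ and in every dimension.

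Our results do not decide the borderline $\pi_j=\alpha$, or the value at a mode $z$ for which $J(z)$ is not a point. The lower bound on $\varepsilon_n$ in Theorem 3.3 has not been optimized. We have also not addressed the cost of computing the induced weights.
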